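# Every Closed 3-Manifold Has a Network on Which Ricci Flow Stands Still

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni, Lin, Luo and Gao detect communities with a discrete Ricci flow. Their guiding analogy is that a network discretizes a 3-manifold and its communities are the connected summands. We determine how far this analogy holds for dual graphs of triangulations. Every triangulated closed 3-manifold can be retriangulated, with bounded distortion, so that its dual graph has constant Ollivier–Ricci curvature. The constant, in the Lin–Lu–Yau normalization, can be either $-1/4$ or $-1/2$. Started from equal weights, the flow on such a network never distinguishes two edges, even when arbitrarily large summands are joined by a bounded number of edges. The value $-1/4$ is sharp: exactly eight constants occur, and any constant above $-1/4$ forces the manifold to be spherical. The construction for $-1/2$ also gives every closed 3-manifold a piecewise flat metric with all cone angles at least $2\pi$.

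## 1 Introduction

Ricci flow with surgery cuts a closed 3-manifold along spheres and so finds its connected sum decomposition. Ni, Lin, Luo and Gao [1] turned this picture into a clustering algorithm. They evolve the edge weights of a network by Ollivier's Ricci curvature [2] and delete the edges that become long. They prove a detection theorem for a symmetric family of linked cliques. They also argue heuristically that the flow should find communities in general, because communities play the role of summands in a discretized 3-manifold.

The argument can be tested on networks that really do discretize a 3-manifold. In smooth geometry, a nontrivial connected sum is never a fixed point of the normalized flow. Indeed, a 3-dimensional Einstein metric has constant sectional curvature, and the manifold is then prime. We ask whether the discrete flow has even this weak property. Can the network of a connected sum have the same curvature on every edge?

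### 1.1 Our Contribution

We discretize a manifold by the dual graph of a triangulation, with one node per tetrahedron. We prove three results.

* **Constant curvature is compatible with every topology** (Theorem 4.1). Every triangulation of a closed 3-manifold has a bounded refinement of constant curvature $-1/4$, and another of constant curvature $-1/2$. The second value is also the curvature of the Kelvin foam, a standard discretization of flat space.
* **The threshold is sharp** (Theorem 4.2). Exactly eight constants occur. The five above $-1/4$ occur only on spherical manifolds, which are prime.
* **The flow learns nothing on these networks** (Theorem 4.3). Equal weights stay equal for all parameters of the flow. For the uniform measures used in the theorem of [1], all positive initial weights become equal in the limit, up to scale.

Thus every connected sum has networks with pronounced communities that no number of iterations and no cutoff can separate (Corollary 4.5). This does not contradict the theorem or the experiments of [1], and we do not claim that the flow fails on every discretization. It shows that topology and coarse geometry alone cannot guarantee success.

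### 1.2 Related Work

The theorem of [1] was revisited in [3]. Existence and convergence of versions of the flow were studied in [4, 5].

Regular graphs of girth at least six have constant curvature, so stationary networks are easy to find if no manifold is required. The dual graphs of surface triangulations with all degrees at least six are of this kind, and Lin and Liu [6] use them in a uniformization theorem for a related flow. This route is closed in dimension three, where a dual graph always has cycles of length at most five. Our curvature formula is an instance of the known relation between Ollivier curvature and short cycles [7]. See [8] for surfaces.

The closest topological results restrict the valences of a triangulation. Cooper and Thurston [9] realize all closed orientable 3-manifolds with finitely many vertex links, and Brady, McCammond and Meier [10] do so with valences 4, 5 and 6. Neither condition makes the curvature constant. Elder, McCammond and Meier [11] show that valences 5 and 6, with at most one 5 per triangle, force a word-hyperbolic fundamental group. Walkup [12] gives every closed 3-manifold a triangulation whose 1-skeleton is a complete graph, but that network has no communities. In the smooth setting every closed 3-manifold has a metric of negative Ricci curvature [13, 14], though usually no Einstein metric.

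Our constructions use several earlier ideas. The one for $-1/4$ triangulates the E-construction of Eppstein, Kuperberg and Ziegler [15]. The one for $-1/2$ pulls back a flat orbifold tiling by a branched cover, as in [9], and ends with Alexander's barycentric folding [16]. Its main new step is a cover $S^3\to S^3$ in which every sheet is ramified along the whole of a given knot. Mixing coprime ramification indices for this purpose was suggested by Campana's multiple fibres on simply connected surfaces [17].

## 2 Classical theory of triangulations, the Kelvin foam and branched covers

### 2.1 Triangulations and their networks

Manifolds are connected and need not be orientable. A *triangulation* $T$ is a finite simplicial complex homeomorphic to a closed 3-manifold. Its vertex links are 2-spheres.

We call the 1-simplices of $T$ *hinges*, and keep the word *edge* for networks. The *valence* $\nu(e)\ge3$ of a hinge is the number of tetrahedra containing it. Put $\bar\nu=\min(\nu,6)$. If the three values of $\bar\nu$ form the same multiset on every triangle, we call it the *type* of $T$. So in type $(k,6,6)$, with $k\le5$, each triangle has one hinge of valence $k$ and two of valence *at least* six.

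The *network* $G(T)$ has a node for each tetrahedron and an edge for each triangle. It is simple, connected and 4-regular.

A triangulation $T^*$ of the same manifold is a *$C$-refinement* of $T$ if the nodes of $G(T^*)$ can be partitioned into nonempty blocks, one for each node of $G(T)$, such that:

* each block has at most $C$ nodes and diameter at most $C$ in $G(T^*)$;
* two blocks are joined by an edge exactly when the corresponding nodes are adjacent.

A subcomplex is *full* if it contains every simplex whose vertices it contains. We use the following *gluing principle*. Triangulate the simplices of a simplicial complex, compatibly on common faces, so that every face is a full subcomplex. Then the result is simplicial, since two new simplices with the same vertices lie in a common face and coincide there.

### 2.2 The Kelvin triangulation

The planes $x_i\pm x_j\in 2\mathbb Z$, $i\ne j$, cut $\mathbb R^3$ into congruent tetrahedra. Call this complex $X_1$. Its dual is the Kelvin foam. The *long* hinges have directions $\pm2e_i$ and dihedral angle $\pi/2$. The *short* hinges have the *diagonal* directions $(\pm1,\pm1,\pm1)$ and dihedral angle $\pi/3$. Each tetrahedron has two opposite long hinges and four short ones. The scaled complex $X_n=X_1/n$ is subdivided by $X_{nN}$ for every integer $N\ge1$.

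The star of a vertex is a convex rhombic dodecahedron. Its link is a cube with each face coned to a point. The corners of the cube are the short-hinge neighbours of the vertex. The sides of the cube are the long hinges of the link.

Let $\Gamma$ be the space group $P2_13$, generated by the translations $4\mathbb Z^3$ and the maps
$$(x,y,z)\mapsto(z,x,y),\qquad (x,y,z)\mapsto(2-x,-y,z+2).$$
It preserves every $X_n$. We use the following classical fact [18].

> The quotient $\mathbb R^3/\Gamma$ is homeomorphic to $S^3$. The points with nontrivial stabilizer form the $\Gamma$-orbit of the line $x=y=z$, and each such stabilizer is a rotation group of order three. Their image is a knot $L$, the figure-eight knot.

In $X_n/\Gamma$, long hinges have valence 4 and short hinges have valence 6, except that the hinges along $L$ have valence 2.

### 2.3 Branched covers

All knots, graphs and isotopies are piecewise linear. If $Y\subset S^3$ is a finite graph, a finite cover of $S^3\setminus Y$ has a unique completion $Z\to S^3$ branched over $Y$ [19]. Over a ball meeting $Y$ in a cone, $Z$ is the union of the cones on the components of the cover of the boundary sphere. A small loop around an arc of $Y$ permutes the sheets, and this permutation is the *monodromy* of the arc.

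To *cross-glue* two sheets along a slit is to cut both open and join each side in one sheet to the opposite side in the other.

## 3 Discrete Ricci flow on the network of a triangulation

Let $d$ be the path metric of positive edge weights $w$. Fix $\alpha\in[0,1)$, $p\ge0$ and a step size $\varepsilon\in(0,1]$. The measure $m_x$ puts mass $\alpha$ at $x$ and divides the rest among the neighbours $z$ in proportion to $\exp(-d(x,z)^p)$. With $W$ the Wasserstein distance, the curvature and the flow of [1] are
$$\kappa_{xy}=1-\frac{W(m_x,m_y)}{d(x,y)},\qquad w^{(i+1)}_{xy}=\bigl(1-\varepsilon\kappa^{(i)}_{xy}\bigr)\,d^{(i)}(x,y).$$
The weights may be rescaled by a common factor after each step. The theorem of [1] uses $\alpha=p=0$, and most of its experiments use $\alpha=1/2$, $p=2$.

For an edge $xy$ of $G(T)$ whose triangle has hinges $e_1,e_2,e_3$, define
$$K_{xy}=\frac{14-\bar\nu(e_1)-\bar\nu(e_2)-\bar\nu(e_3)}4 .$$

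**Lemma 3.1.** *Let all weights on $G(T)$ be equal. If $\alpha\ge1/5$, or if some $e_j$ has valence at least six, then $\kappa_{xy}=(1-\alpha)K_{xy}$.*

In particular $K$ is the Lin–Lu–Yau curvature $\lim_{\alpha\to1}\kappa/(1-\alpha)$ [20]. We say that $G(T)$ has *constant curvature* if $K_{xy}$ does not depend on the edge. For $\alpha\ge 1/5$, this holds exactly when the flow keeps equal weights equal. The types $(3,6,6)$, $(4,6,6)$ and $(5,6,6)$ have curvature $-1/4$, $-1/2$ and $-3/4$.

## 4 Results

All proofs are in the supplementary materials.

### 4.1 Theoretical Results

**Theorem 4.1.** *There is an absolute constant $C$ such that every triangulation of a closed 3-manifold has a $C$-refinement of type $(3,6,6)$ and a $C$-refinement of type $(4,6,6)$. Their networks have constant curvature $-1/4$ and $-1/2$.*

No larger constant is possible on a nontrivial connected sum.

**Theorem 4.2.** *If $G(T)$ has constant curvature $K$, then $T$ has one of the following types, and all eight values of $K$ occur. If $K>-1/4$, the manifold has a metric of constant sectional curvature $1$, and in particular is prime.*

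| $K$ | type |
|---|---|
| $5/4$ | $(3,3,3)$ |
| $3/4$ | $(3,4,4)$ |
| $1/2$ | $(4,4,4)$ |
| $1/4$ | $(5,4,4)$ |
| $0$ | $(6,4,4)$ |
| $-1/4$ | $(3,6,6)$ or $(5,5,5)$ |
| $-1/2$ | $(4,6,6)$ |
| $-3/4$ | $(5,6,6)$ |

**Theorem 4.3.** *Let $T$ have type $(k,6,6)$ with $k\in\{3,4,5\}$. Let $\alpha\in[0,1)$ and $\varepsilon\in(0,1]$.*

1. *For every $p\ge0$, the flow on $G(T)$ started from equal weights has equal weights at every iteration.*
2. *For $p=0$ and any positive initial weights, the ratio of the largest weight to the smallest is nonincreasing and tends to $1$.*

Part 2 shows that, for $p=0$, the flow erases even a correct answer supplied in the initial weights. Part 1 also holds for the Sinkhorn variant proposed in [1] (see the end of Section A).

In type $(4,6,6)$ we may give every tetrahedron the Kelvin shape, with the hinges of valence four long. This yields a polyhedral counterpart of the Gao–Yau theorem.

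**Corollary 4.4.** *Every closed 3-manifold has a piecewise flat metric, built from congruent tetrahedra, whose cone angle at every hinge is at least $2\pi$.*

Such a metric need not be nonpositively curved, because its vertex links may contain short closed geodesics.

### 4.2 Consequences for community detection

**Corollary 4.5.** *Fix a connected sum $M=M_1\#\cdots\#M_r$ of closed 3-manifolds, with $r\ge2$, and fix $k\in\{3,4\}$. There are triangulations of $M$ of type $(k,6,6)$ with $n\to\infty$ tetrahedra whose networks have communities $V_1,\dots,V_r$, one for each summand, such that:*

1. *$|V_j|=(1+o(1))n/r$, and only $O(1)$ edges join different communities;*
2. *splitting any $V_j$ into two parts of size at least $|V_j|/4$ cuts $\Omega(n^{2/3})$ edges;*
3. *from equal initial weights, for all $\alpha,p,\varepsilon$ and after any number of iterations, every weight cutoff removes either no edge or all edges.*

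The output therefore has adjusted Rand index $0$. A rule that removes the heaviest $5\%$ of the edges, as in the surgery of [1], is decided entirely by how it breaks ties.

## 5 Conclusion

For dual graphs of triangulated 3-manifolds, constant nonnegative Ollivier curvature forces spherical geometry. The next two possible constants, $-1/4$ and $-1/2$, place no restriction on the manifold. So the discrete flow can stand still on any connected sum.

We leave three questions open. Does every closed 3-manifold attain the last constant, $-3/4$? What does the flow with $p>0$ do on our networks from unequal weights? Does Theorem 4.1 have an analogue for 1-skeleta of bounded degree in place of dual graphs?

# Supplementary Materials

## A Proof of Lemma 3.1

With equal weights, $m_x$ gives each neighbour the mass $\beta=(1-\alpha)/4$, whatever $p$ is. So we may take all weights to be $1$.

Write $x=abcr$ and $y=abcs$. Let $x_a=bcra'$ and $y_a=bcsa''$ be the neighbours of $x$ and $y$ across the triangles opposite to $a$. Define $x_b,y_b,x_c,y_c$ in the same way. Put $\delta_a=\bar\nu(bc)-3\in\{0,1,2,3\}$, and likewise $\delta_b,\delta_c$.

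Adjacent tetrahedra share three vertices, so tetrahedra at distance two share at least two. If they share exactly two, any tetrahedron between them contains both.

**(i) $d(x_a,y_a)=\delta_a$.** The nodes $x_a,x,y,y_a$ are consecutive on the cycle of tetrahedra around $bc$. This gives the upper bound, and settles the cases $\nu(bc)=3,4$. If $\nu(bc)\ge5$, then $x_a$ and $y_a$ share only $b,c$. Their distance is then at least two, and a path of length two must stay on the cycle, which forces $\nu(bc)=5$.

**(ii) If $\delta_b>0$, then $d(x_b,y)=d(x,y_b)=2$. If also $\delta_a=0$, then $d(x_a,y_b)=d(x_b,y_a)=2$.** Here $x_b=acrb'$ with $b'\notin\{b,s\}$, and $y_b=acsb''$ with $b''\notin\{b,r\}$. When $\delta_a=0$ we have $x_a=y_a=bcrs$. Each stated pair shares exactly two vertices and has $x$ or $y$ as a common neighbour.

**(iii) If $\delta_a,\delta_b>0$, then $d(x_a,y_b)\in\{2,3\}$. The value $2$ requires $\min(\delta_a,\delta_b)=1$ and a hinge of valence three.** The tetrahedra $bcra'$ and $acsb''$ share $c$, and share one more vertex $z$ only if $a'=b''=z$. A tetrahedron between them must be one of the following four.

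* $czab$ would be a third tetrahedron on $abc$, which is impossible.
* $czrs$ would put the Möbius band $sab,abr,brz,rzs,zsa$ in the link of $c$, which is impossible.
* $czbs$ gives $\nu(bc)=4$ and $\nu(cs)=3$.
* $czra$ gives $\nu(ac)=4$ and $\nu(cr)=3$.

Now set $f(x)=-\frac12$ and $f(y)=\frac12$. For $v\in\{a,b,c\}$ set $f(x_v)=-\delta_v/2$ and $f(y_v)=\delta_v/2$. By (i)–(iii), $f(u')-f(u)\le d(u,u')$ whenever $u$ is in the support of $m_x$ and $u'$ is in the support of $m_y$. Therefore
$$W(m_x,m_y)\ge\sum_u f(u)\bigl(m_y(u)-m_x(u)\bigr)=\alpha-\beta+\beta(\delta_a+\delta_b+\delta_c).$$

If $\alpha\ge1/5$, then $\alpha\ge\beta$. The bound is attained by moving $\alpha-\beta$ from $x$ to $y$, and $\beta$ from each $x_v$ to $y_v$.

If $\alpha<\beta$ and $\delta_a=3$, move $\beta-\alpha$ from $x_a$ to $x$, move $\beta-\alpha$ from $y$ to $y_a$, and move $\alpha$ from $x_a$ to $y_a$. Treat $b$ and $c$ as before. The first three moves cost $\alpha-\beta+3\beta$, so the bound is again attained.

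In both cases $\kappa_{xy}=\beta(5-\delta_a-\delta_b-\delta_c)=(1-\alpha)K_{xy}$. ∎

In type $(k,6,6)$ the valences 3 and 4 do not both occur. So (i)–(iii) show that all edges have the same matrix of transport costs, up to relabelling. They therefore also have the same Sinkhorn distance.

## B Proof of Theorem 4.1

### B.1 Type (3,6,6)

Cut each triangle of $T$ into four at the midpoints of its hinges. Cone the boundary of each tetrahedron to a new central vertex. For each triangle of $T$, the two tetrahedra on its middle piece form a bipyramid. Replace them by three tetrahedra around a new hinge joining the two apexes. These bipyramids have disjoint interiors and their new hinges are distinct, so the result $T^*$ is a triangulation.

Name each new vertex after the hinge $e$ or tetrahedron $t$ of $T$ that it comes from. The tetrahedra of $T^*$ have the forms $v\,t\,e\,e'$ and $t\,t'\,e\,e'$. Here $e,e'$ are the two hinges at a vertex $v$ of some triangle, and $t,t'$ are the tetrahedra on that triangle. Counting gives
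$$\nu(vt)=\nu(tt')=\nu(ee')=3,\qquad \nu(te)=8,\qquad \nu(ve)=2\nu_T(e)\ge6 .$$
Every tetrahedron has two opposite hinges of valence three and four of valence at least six. So the type is $(3,6,6)$.

Put the twelve tetrahedra $v\,t\,e\,e'$ in the block of $t$. Put the three tetrahedra around $tt'$ together in the block of $t$ or of $t'$. They are adjacent only to each other and to tetrahedra $v\,t\,e\,e'$ and $v\,t'e\,e'$. This gives a bounded refinement.

### B.2 A cover ramified on every sheet

For type $(4,6,6)$, the main task is to triangulate $S^3$. The complex $X_n/\Gamma$ has the right valences except along $L$. We pass to a branched cover in which every sheet winds at least three times around $L$, while keeping the total space a sphere.

**Lemma B.1.** *For every knot $L\subset S^3$ there are a graph $Y$ and a 7-fold cover $Z\to S^3$ branched over $Y$ with these properties.*

1. *$Z$ is homeomorphic to $S^3$.*
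2. *$Y$ consists of $L$ and seven disjoint arcs that meet $L$ exactly in their endpoints. The monodromy of each arc is a transposition.*
3. *The fourteen endpoints cut $L$ into segments whose monodromies alternate between the cycle types $(7)$ and $(3,4)$.*

*Proof.* **Step 1: a schedule.** Identify $L$ with $\mathbb R/7\mathbb Z$. For $i\in\mathbb Z/7$, let $\tau_i$ be the transposition $(i,i+1)$, viewed also as a side of a heptagon. Define closed arcs of $L$ by
$$I_{3j}=L\setminus\bigl(j-\tfrac23,\;j+\tfrac23\bigr),\qquad j\in\mathbb Z/7 .$$
Their fourteen endpoints are distinct. Call $\tau_i$ *present* at $h\in L$ if $h\in I_i$. As $h$ goes around $L$, the absent sides are alternately one side $\tau_{3j}$ and two sides $\tau_{3j},\tau_{3j+3}$. So the present sides form, alternately, one path on 7 vertices and two paths on 3 and 4 vertices.

**Step 2: a cover branched over a link.** Let $V=D\times L$ be a tubular neighbourhood of $L$, with $D$ a disc centred at $0$. Choose six disjoint discs in a ball outside $V$. Take seven copies of $S^3$, and cross-glue copies $i$ and $i+1$ along the $i$-th disc, for $1\le i\le6$. This cover is branched over the union $B_0$ of the six boundary circles. Its total space is a connected sum of seven 3-spheres, hence $S^3$. Over $V$ it has seven numbered sheets.

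Choose points $q_1,\dots,q_7$ in the interiors of distinct radii of $D$. Let $R_i\subset V$ be the product of $I_i$ with the radial segment from $q_i$ to $\partial D$. These rectangles are disjoint.

Loops outside $V\cup B_0$ realize all permutations of the sheets, and all transpositions are conjugate. So there is a path $\gamma_i$ outside $V$, from the outer side of $R_i$ to any prescribed circle of $B_0$, with the following property: going along $\gamma_i$, around $B_0$ and back exchanges sheets $i$ and $i+1$. Use each circle at least once. By general position the seven paths are embedded and disjoint.

Thicken each $\gamma_i$ to a band from a short arc of $B_0$ to the outer side of $R_i$, keeping the bands disjoint. Push $B_0$ across the bands and rectangles. This is an isotopy, so the resulting cover $Z'$ is still $S^3$. Over $V$, it consists of seven copies of $V$, with copies $i$ and $i+1$ cross-glued along $R_i$. Its branch set in $V$ consists of the arcs $\{q_i\}\times I_i$, each with two radial legs.

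**Step 3: moving the branching onto $L$.** Delete the arcs $\{q_i\}\times I_i$ from the branch set, extend the fourteen legs radially to $L$, and add $L$. This gives $Y$. The set $V\setminus Y$ deformation retracts radially onto $\partial V\setminus Y$. Hence the part of $Z'$ outside $V$ extends uniquely to a cover $Z$ branched over $Y$. Property 2 is immediate.

Cut $V$ into fourteen balls, each containing one leg, along discs $D\times\{h\}$. Over such a disc, the components of $Z'$ correspond to the paths of Step 1. A path on $m$ vertices gives a surface with $m$ sheets and $m-1$ simple branch points. Its Euler characteristic is $1$, so it is a disc, and its boundary covers $\partial D$ with degree $m$. This proves property 3. It also shows that, over the cutting discs, $Z$ and $Z'$ both consist of discs with the same boundaries.

In each of the fourteen balls, the branch set of $Z'$ consists of six parallel unknotted strands. They all start on the end disc where six sides are present, and one of them turns out through $\partial V$. So the preimage of the ball in $Z'$ is the product of an interval with the preimage of that end disc. It is therefore a ball.

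The preimage of the boundary sphere in $Z$ is obtained from its preimage in $Z'$ by replacing discs with discs, so it is a sphere. The ball meets $Y$ in a cone on three points. Its preimage in $Z$ is thus the cone on this sphere, again a ball.

The identity outside $V$ now extends, first over the discs and then over the balls, to a homeomorphism $Z'\to Z$. ∎

### B.3 Fitting the cover to the Kelvin triangulation

From now on $S^3=\mathbb R^3/\Gamma$, and $L$ is its singular knot. Rational points and diagonal directions are well defined in the quotient.

**Lemma B.2.** *In Lemma B.1 one can take $Y$ to be a union of short hinges of $X_n/\Gamma$, for some $n$, such that:*

* *(a) consecutive hinges of an arc never form an acute angle;*
* *(b) each arc leaves $L$ at an acute angle to the adjacent segment of cycle type $(3,4)$.*

*Proof.* Parametrize $L$ so that the fourteen endpoints are rational. We move the arcs by isotopies that fix $L$.

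The space of directions at an endpoint is a sphere, and it stays connected when the two directions of $L$ are removed. So we can make each arc begin and end with diagonal segments satisfying (b). Perturb all corners to rational points, keeping these directions.

Let $PQ$ be a segment that is not diagonal. It has a flat neighbourhood disjoint from $L$. Its vector is a rational combination of two or three independent diagonal vectors. Write it as $v'+v''$, where $v'$ is one of the terms.

Cut $PQ$ into $N$ equal pieces. Replace each piece by the two steps $v'/N$ and $v''/N$, in either order. Each replacement slides the arc across a small triangle, and the two orders give triangles on opposite sides of $PQ$. For large $N$, the only possible obstructions are the neighbouring segments at $P$ and $Q$. Each of them can obstruct only one order of the first or last piece, so we choose the other order. The new segments need fewer diagonal vectors. Repeating the process makes all segments diagonal, with rational corners.

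At an acute corner, the directions of travel $u,w\in\{\pm1\}^3$ differ in two signs. Let $u',u''$ be the two diagonal vectors that differ from each of $u,w$ in one sign. Then $u'+u''=u+w$. For a small rational $\eta>0$, replace the steps $2\eta u,\ \eta w$ at the corner by $\eta u',\ \eta u,\ \eta u''$. Successive directions now differ in one sign, so all the new angles are obtuse. The four vectors agree in one coordinate. The old and new paths are both graphs over that coordinate, so linear interpolation is an isotopy between them.

Finally, choose $n$ so that all corners and endpoints are vertices of $X_n/\Gamma$. ∎

**Lemma B.3.** *The sphere $S^3$ has a triangulation of type $(4,6,6)$ in which the star of some vertex is a full subcomplex and a copy of the Kelvin star.*

*Proof.* Lift the tetrahedra of $X_n/\Gamma$ to $Z\cong S^3$. Long hinges are unbranched and have valence 4. Short hinges away from $L$ have valence 6 or 12. Short hinges over $L$ have valence $2m$ with $m\in\{3,4,7\}$. The same holds after subdividing to $X_{nN}$. It remains to obtain a simplicial complex.

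We first show that all vertex links are simplicial. The cube of Section 2.2 is branched only at its corners. So each link is obtained from a quadrangulated sphere, with all degrees at least three, by coning its faces. It suffices to show that the graph of this quadrangulation is simple, since each face then has four distinct corners. There are four cases, according to the image of the vertex in $S^3$.

* *Off $Y$.* The graph is that of the cube.
* *Inside an arc.* We get the cube, or its double cover branched at two corners. By (a) these corners are not adjacent. So every edge of the double cover has an unbranched end, whose three neighbours lie over distinct corners. The graph is simple.
* *On $L$, away from the arcs.* The cube consists of three wedges around its main diagonal, and the cover consists of $m\in\{3,4,7\}$ wedges. Its graph $Q_m$ is a cycle $a_1b_1\cdots a_mb_m$, with a pole $P$ joined to all $a_j$ and a pole $S$ joined to all $b_j$. It is simple.
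* *At an endpoint.* The quotient of the cube has four corners $P,a,b,S$. Let $P$ point along the segment of cycle type $(3,4)$. By (b) the arc points to $a$. Without the branching at $a$, the cover would be $Q_3\sqcup Q_4$. The transposition at $a$ cross-glues two lifts of the face diagonal from $a$ to $S$. One lift lies in each component, since the monodromy at $S$ is a 7-cycle. The diagonal crosses no edge of the graph. So the graph is $Q_3\sqcup Q_4$ with the two poles $S$ identified, and with one vertex $a_j$ of $Q_3$ identified with one of $Q_4$. Since $a_j$ and $S$ are not adjacent, it is simple.

The infinite cone over a vertex link is therefore a union of simplicial cones meeting along common faces. Subdivide it by the tetrahedra of $X_{nN}$. The faces are convex, hence full, so the gluing principle shows that the subdivided cone is simplicial.

Every point of $Z$ has a neighbourhood isometric to an open subset of one of these cones, compatibly with all the subdivisions. By compactness, for large $N$ all tetrahedra at any given vertex lie in one such neighbourhood. Hence the subdivided $Z$ is simplicial.

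For large $N$, some vertex star lies in the interior of a tetrahedron of the original complex. It is a Kelvin star, and it is full by convexity. ∎

### B.4 Type (4,6,6) on every manifold

Remove the open star of Lemma B.3. What remains is a triangulated ball $B$, which we fix once and for all. Each boundary hinge has lost two tetrahedra. So a long boundary hinge lies in two tetrahedra of $B$, and a short one lies in at least four.

The boundary of $B$ is a cube with coned faces. This is the barycentric subdivision of the boundary of a tetrahedron $\Delta$. Four alternate corners of the cube are the vertices of $\Delta$, the six cone points are the midpoints of its sides, and the other four corners are the centres of its faces. The long hinges join vertices of $\Delta$ to face centres. Extend this identification to a homeomorphism $B\cong\Delta$. Every proper face of $\Delta$ is full in $\partial B$, and $\partial B$ is full in $B$.

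Given $T$, label each vertex of its barycentric subdivision by the dimension of the simplex it comes from. The labels identify each barycentric tetrahedron with $\Delta$, consistently on common faces. Replace each of them by a copy of $B$. By the gluing principle, the result $T^*$ is a triangulation of the same manifold.

Hinges inside a copy of $B$ keep their valence. A long boundary hinge runs through the interior of a face of $\Delta$. It therefore belongs to exactly two copies and has valence $2+2=4$. A short boundary hinge belongs to at least two copies and has valence at least 8. So $T^*$ has type $(4,6,6)$.

The 24 copies of $B$ inside a tetrahedron of $T$ form a connected block of fixed size. Together with Lemma 3.1, this proves Theorem 4.1. ∎

## C Proof of Theorem 4.2

Constant curvature means that $\bar\nu$ has the same sum on every triangle. In a tetrahedron $abcd$, add the sums for $abc$ and $abd$, and subtract those for $acd$ and $bcd$. This gives $\bar\nu(ab)=\bar\nu(cd)$. So opposite hinges have equal values, and the four triangles carry the same multiset. Since $G(T)$ is connected, $T$ has a type $(i,j,k)$.

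Let $uv$ be a hinge with $\bar\nu(uv)=i$ and link $z_1\cdots z_\nu$. Each $z_lz_{l+1}$ is opposite to $uv$ and so has value $i$. Hence the values $\bar\nu(uz_l)$ alternate between $j$ and $k$. If $i\in\{3,5\}$, the link has odd length, so $j=k$.

Thus whenever one entry is odd, the other two are equal. This leaves the types in the table and $(6,6,6)$. The last is impossible, because a triangulated 2-sphere has a vertex of degree at most five.

Suppose $K>-1/4$. We give the tetrahedra spherical shapes that agree on common triangles and have total angle $2\pi$ at each hinge. Each vertex link is then a closed simply connected surface of curvature one, hence a round sphere. So the manifold is spherical.

For type $(3,3,3)$, use the regular spherical tetrahedron with dihedral angle $2\pi/3$.

For type $(k,4,4)$, let $e,f$ be the opposite hinges of value $k$ in a tetrahedron, choosing any opposite pair if $k=4$. Make the tetrahedron the spherical join of an arc $e$ of length $2\pi/\nu(f)$ and an arc $f$ of length $2\pi/\nu(e)$. Its dihedral angles are $2\pi/\nu(e)$ at $e$ and $2\pi/\nu(f)$ at $f$. The other hinges have length and dihedral angle $\pi/2$. For $k\le5$ the lengths are clearly consistent.

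For $k=6$, we must check that all hinges $f$ in the link of $e$ have the same valence. In a vertex link, each triangle has one vertex of degree at least six and two of degree four. Take a vertex of high degree. Each of its neighbours has exactly one further neighbour, and consecutive neighbours share it. So the vertex link is a bipyramid. Hence each vertex of $T$ lies on exactly two hinges of high valence, and their valences are equal. Applying this around the link of $e$ proves the claim.

Finally we realize all eight values. The boundary of the 4-simplex gives $5/4$. The join of two $k$-cycles, for $k=3,4,5,6$, gives $3/4,1/2,1/4,0$. Theorem 4.1 gives $-1/4$ and $-1/2$.

For $-3/4$, take the honeycomb $\{5,3,5\}$ of hyperbolic dodecahedra, five around each edge. For each face and each of its sides, take the tetrahedron spanned by that side and the centres of the two cells on the face. Its hinges have valences $5,5,6,6,6,6$, with the two 5's opposite. The symmetry group is residually finite and acts cocompactly. So it has a finite-index subgroup acting freely with arbitrarily large injectivity radius. The quotient is a triangulation of type $(5,6,6)$. ∎

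## D Proof of Theorem 4.3

By Lemma 3.1, equal weights are all multiplied by $\lambda=1-\varepsilon(1-\alpha)K>0$ in one step. This proves part 1.

Let $p=0$. The measures no longer depend on the weights, and one step is the map
$$F(w)_{xy}=(1-\varepsilon)\,d(x,y)+\varepsilon\,W(m_x,m_y).$$
It is monotone and homogeneous of degree one, and $F(\mathbf 1)=\lambda\mathbf 1$. Rescaling does not affect ratios, so consider $u^{(i)}=\lambda^{-i}F^i(w)$. By monotonicity, $\min u^{(i)}$ is nondecreasing and $\max u^{(i)}$ is nonincreasing. Let $\mu>0$ be the limit of the maxima.

Take the optimal plans of Section A and route them along paths that are shortest for unit weights. Whenever $\delta_v=3$, route the mass from $x_v$ to $y_v$ along $x_v,x,y,y_v$. Bound $d(x,y)$ by $w_{xy}$. Using these fixed routes for arbitrary weights gives
$$F(w)\le\lambda Aw,$$
where $A$ is a nonnegative matrix. Equality holds at $w=\mathbf 1$, so $A$ is stochastic.

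Each triangle has two hinges of valence at least six. For at least one of them, mass $\beta$ crosses $xy$. So the diagonal of $A$ is positive.

An entry of $A$ is also positive whenever its two triangles lie in one tetrahedron and share a hinge of valence at least six. The four such hinges of a tetrahedron connect its four triangles, and $G(T)$ is connected. So $A$ is irreducible and aperiodic. Hence $A^j\to\mathbf 1\pi^{\mathsf T}$ for a strictly positive probability vector $\pi$.

We have $u^{(i+j)}\le A^ju^{(i)}$. Letting $j\to\infty$ gives
$$\mu\le\pi^{\mathsf T}u^{(i)}\le\max u^{(i)}.$$
The right side tends to $\mu$. Since every entry of $\pi$ is positive, $u^{(i)}\to\mu\mathbf 1$. ∎

## E Proof of Corollary 4.5

Fix a triangulation of each $M_j$ by flat tetrahedra. Subdivide it edgewise [21] into $(1+o(1))N$ tetrahedra, each of volume $\Theta(1/N)$ and diameter $O(N^{-1/3})$. The fixed metric is bi-Lipschitz to a Riemannian one, so its Cheeger constant is positive. Hence any division of these tetrahedra into two sets of size $\Omega(N)$ cuts $\Omega(N^{2/3})$ triangles.

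Form the connected sum by deleting $r-1$ pairs of disjoint open tetrahedra and identifying their boundaries. Only $4(r-1)$ triangles separate different summands. Apply Theorem 4.1, and let $V_j$ be the union of the blocks coming from $M_j$. Each construction multiplies the number of tetrahedra in a summand by a fixed constant, up to $O(1)$ at the necks. This gives statement 1.

Suppose that a split of $V_j$ as in statement 2 cuts $s$ edges. We may assume $s=o(N)$. A block meeting both parts lies within distance $C$ of a cut edge or of an edge leaving $V_j$. So there are $O(s+1)$ such blocks. Assign them, and the deleted tetrahedra, to either side. This divides the tetrahedra of $M_j$ into two sets of size $\Omega(N)$ and cuts $O(s+1)$ triangles. Hence $s=\Omega(N^{2/3})$.

Statement 3 follows from part 1 of Theorem 4.3. ∎
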